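# Universality of the Motzkin-Straus Program for Uniform Hypergraphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Motzkin-Straus program of an $r$-uniform hypergraph maximizes the sum of the edge monomials over the simplex. For graphs, Gibbons, Hearn, Pardalos and Ramana showed that its local maxima have a rigid structure and can be recognized in polynomial time. We show that the situation is entirely different for every fixed $r\ge3$. Any integer polynomial of degree at most $r$ on a simplex can be reproduced by an unweighted $r$-uniform hypergraph, with an affine bijection between the local maxima of the two programs. The size of the hypergraph is polynomial in the number of variables and the largest coefficient. Consequently, finding a local maximum is NP-hard, and for $r\ge4$ recognizing one is $\forall\mathbb R$-complete. A second construction shows that for $r\geq 3$ recognition is coNP-hard even at the barycenter of an edge. Finally, we determine the possible optimal values up to increasing rational affine maps.

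## 1 Introduction

### 1.1 The Problem of Interest

An *$r$-graph* $H$ is a nonempty family of $r$-element subsets, called edges, of a finite set $V$. Its *Motzkin-Straus program* is

$$\boxed{\begin{array}{lll}\max&:&f_H(x):=\sum_{S\in H}\prod_{v\in S}x_v\\ \text{s.t.}&&e^Tx=1\\&&x\ge0.\end{array}}\tag{$\mathbf P(H)$}$$

The optimal value $\lambda(H)$ is the *Lagrangian* of $H$, a basic tool of extremal hypergraph theory [9]. For a graph $G$, Motzkin and Straus [14] proved that $\lambda(G)=(1-1/\omega(G))/2$, where $\omega(G)$ is the clique number. Gibbons, Hearn, Pardalos and Ramana [10] developed the corresponding local theory, which includes the following.

**Proposition 1 ([10])** *If $G$ is a graph, every second order point of $\mathbf P(G)$ has complete $l$-partite support and value $(1-1/l)/2$, for some integer $l$. Local maxima and strict local maxima of $\mathbf P(G)$ can be recognized in polynomial time.*

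For general quadratic programs, recognizing local maxima is coNP-hard [15]. The tractability in Proposition 1 thus comes from the special form of the objective, which is multilinear with coefficients $0$ and $1$. We ask whether this form still helps in higher degree. For fixed $r\ge3$ we prove the following.

1. Every integer polynomial of degree at most $r$ on a simplex is reproduced by some $\mathbf P(H)$. Apart from points where $f_H=0$, the two programs have the same first order points, second order points, and local, strict local and global maxima, up to an affine embedding.
2. Finding a point at $\ell_1$-distance less than $1$ from a local maximum of $\mathbf P(H)$ is NP-hard.
3. For $r\ge4$, recognizing local maxima is $\forall\mathbb R$-complete, even at the center of the simplex.
4. Recognizing local maxima is coNP-hard even at the barycenter of an edge.
5. Up to increasing rational affine maps, the Lagrangians of $3$-graphs are the real algebraic numbers that exceed their other real conjugates. For $r\ge4$ they are all the real algebraic numbers.

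These results concern $f_H$ itself. Rota Bulò and Pelillo [17] gave a different extension of the Motzkin-Straus program, with additional terms $x_v^r$, whose local solutions correspond to maximal cliques.

### 1.2 Notation

The simplex in $\mathbb R^n$ is $\Delta_n$, and the simplex in $\mathbb R^V$ is $\Delta_V$. The all-ones vector and matrix are $e$ and $J$, and $\|\cdot\|$ is the Euclidean norm. We write $E_k(x)$ for the $k$th elementary symmetric polynomial. For an exponent vector $\alpha$, put $\alpha!=\prod_a\alpha_a!$ and $y^\alpha=\prod_ay_a^{\alpha_a}$. The *barycenter* of a set of vertices is the uniform probability vector on it.

From now on $r\ge3$ is fixed. Constants in $O(\cdot)$ depend only on $r$.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the existential theory of the reals. It contains NP. The class of complementary problems is $\forall\mathbb R$.

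### 1.3 Optimality Conditions

Let $f$ be a polynomial to be maximized over a simplex $\Delta$. A point $x\in\Delta$ is a *first order point* if

$$\nabla f(x)^T(x'-x)\le0\quad\text{for all }x'\in\Delta.\tag{1OC}$$

Equivalently, $\partial_uf(x)=\max_v\partial_vf(x)$ whenever $x_u>0$. As in [10], a first order point is a *second order point* if

$$d^T\nabla^2f(x)d\le0\quad\text{whenever }e^Td=0\text{ and }d\text{ vanishes off the support of }x.\tag{2OC}$$

Both conditions are necessary for local maximality, and both depend only on the values of $f$ on $\Delta$.

Call a feasible point of $\mathbf P(H)$ *trivial* if $f_H(x)=0$. Trivial first order points always exist, since $\nabla f_H$ vanishes at the vertices of the simplex. A trivial point is never a local maximum, since $f_H$ is positive on the relative interior.

### 1.4 Outline of the Paper

In §2 we build a hypergraph from a given polynomial and prove a concavity lemma for it. The correspondence between the two programs follows in §3. The complexity results are in §4, and the optimal values are treated in §5.

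## 2 A Key Concavity Lemma

Let $g(y)=\sum_\alpha g_\alpha y^\alpha$ be a form of degree $r$ in $n$ variables, with integer coefficients of absolute value at most $M$, where $M\ge1$ is an integer. Let $m$ be a prime with

$$m\ge C_r(Mn^r)^{10},\tag{1}$$

where $C_r$ is a sufficiently large constant. The vertex set will be $V=\{1,\dots,n\}\times\mathbb Z_m$. Its *rows* are the sets $\{a\}\times\mathbb Z_m$. An $r$-subset has *type* $\alpha$ if it has $\alpha_a$ vertices in row $a$ for every $a$. *Translation* means adding the same constant to all second coordinates. Define linear maps and a subspace by

$$(\sigma x)_a=\sum_ix_{a,i},\qquad(\iota y)_{a,i}=y_a/m,\qquad W=\ker\sigma.$$

The idea is as follows. The polynomial $E_r$ of the complete $r$-graph is strictly concave on the part of the simplex where all coordinates are small. We delete a sparse family of edges that cancels this concavity along the image of $\iota$, but is pseudorandom enough to leave it intact along $W$. A much smaller deletion then inserts $g$. The use of about $m^{r-1}$ edges to offset the missing diagonal terms goes back to Frankl and Rödl [9].

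### 2.1 The Hypergraph

For $z\in\mathbb Z_m^r$ and $s\ne t$, put

$$\phi_{st}(z)=\sum_{k\ne s,t}z_k-(r-2)\big(z_s+(z_t-z_s)^2\big),\qquad\psi_s(z)=\sum_kz_k-rz_s.$$

Call an $r$-set $\{(a_1,z_1),\dots,(a_r,z_r)\}$ *blocked* if $\phi_{st}(z)=0$ for some $s,t$ with $a_s<a_t$. Call it *spare* if it is not blocked and $\psi_s(z)=0$ for some $s$. Both properties are independent of the ordering and invariant under translation.

We will use the following count several times.

> $(*)$ Each of the polynomials $\phi_{st}$, $\psi_s$ and $z_s-z_t$ (the last for $s<t$) has exactly $m^{r-1}$ zeros. Any two of them have at most $4m^{r-2}$ common zeros.

Indeed, each is a nonzero multiple of one variable plus a polynomial of degree at most two in the others. This gives the first assertion, and shows that each is irreducible. No two are proportional, as $m>r\ge3$. Solving one equation and substituting in the other therefore gives a nonzero polynomial of degree at most four in $r-1$ variables. Such a polynomial has at most $4m^{r-2}$ zeros.

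**Lemma 1** *Put $K=2r^2$. In time polynomial in $nm$ one can construct a translation invariant $r$-graph $H$ on $V$ such that:*

1. *$H$ consists of all unblocked $r$-sets, except for $O(Mm^{r-2})$ spare sets of each type.*
2. *There are rationals $c_0$ and $c_1>0$ with $f_H(\iota y)=c_0+c_1g(y)>0$ for all $y\in\Delta_n$.*
3. *Every $(r-1)$-subset of $V$ lies in at least $n(m-K)$ edges.*

**Proof:** Fix a type $\alpha$ and list its rows with multiplicity as $a_1\le\dots\le a_r$. A tuple $z$ describes an unblocked $r$-set exactly when, for every $s<t$,

- $z_s-z_t\ne0$ if $a_s=a_t$, and
- $\phi_{st}(z)\ne0$ if $a_s<a_t$.

Thus exactly $\binom r2$ equations must be avoided, whatever the type. Each set is described by $\alpha!$ tuples. By $(*)$, the number of unblocked sets of type $\alpha$ is

$$U_\alpha=\frac{m^r-\binom r2m^{r-1}}{\alpha!}+O(m^{r-2})=\frac{r!}{\alpha!}\binom mr+O(m^{r-2}).$$

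Let $\kappa$ be an integer, depending only on $r$, such that the last error is at most $\kappa m^{r-2}$ in absolute value. Define

$$N=\binom mr-(\kappa+M)m^{r-2},\qquad N_\alpha=\frac{r!}{\alpha!}N+mg_\alpha.$$

Then $N_\alpha>0$ by (1). Since $m\le m^{r-2}$, we also have $0\le U_\alpha-N_\alpha=O(Mm^{r-2})$.

As $m$ is a prime greater than $r$, every translation orbit of $r$-sets has size $m$. Hence both $U_\alpha$ and $N_\alpha$ are multiples of $m$. By $(*)$ there are at least $m^{r-1}/r!-O(m^{r-2})$ spare sets of type $\alpha$. We can therefore delete whole orbits of spare sets until exactly $N_\alpha$ unblocked sets of type $\alpha$ remain. Doing so for every type defines $H$, and *1* holds.

For $y\in\Delta_n$, the multinomial theorem gives

$$f_H(\iota y)=m^{-r}\sum_\alpha N_\alpha y^\alpha=m^{-r}\big(N+mg(y)\big),$$

which proves *2*.

For *3*, fix an $(r-1)$-set and a row, and consider adding a vertex of that row. As a polynomial in the second coordinate of the new vertex, each $\phi_{st}$ has degree one or two, and each $\psi_s$ has degree one. At most $(r-1)+2r(r-1)+r<K$ choices therefore fail to give an edge. □

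### 2.2 Concavity Within the Rows

The pseudorandomness we need is an inequality of Bourgain and Chang, stated here with unnormalized sums and norms.

**Proposition 2 ([6, Theorem 1.1])** *There is an absolute constant $C$ such that, for every prime $m$ and all $h_1,h_2,h_3:\mathbb Z_m\to\mathbb R$,*

$$\Big|\sum_{i,t}h_1(i)h_2(i+t)h_3(i+t^2)-\frac1m\prod_{k=1}^3\sum_ih_k(i)\Big|\le Cm^{2/5}\|h_1\|\|h_2\|\|h_3\|.$$

Put $\Omega=\{x\in\Delta_V\mid x_v\le K/m\text{ for all }v\}$. This is a convex neighborhood of $\iota(\Delta_n)$ in $\Delta_V$.

**Lemma 2** *Let $H$ be as in Lemma 1. Then $w^T\nabla^2f_H(x)w<0$ for all $x\in\Omega$ and all nonzero $w\in W$.*

**Proof:** Assume $\|w\|=1$, and let primes denote derivatives at $x$ in the direction $w$. For functions $u_1,\dots,u_r$ on $\mathbb Z_m$, put

$$T(u_1,\dots,u_r)=\sum_{z:\ \phi_{12}(z)=0}u_1(z_1)\cdots u_r(z_r).$$

Writing $x_a$ for the restriction of $x$ to row $a$, define

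$$b(x)=\frac1{(r-2)!}\sum_{a_1<a_2}\ \sum_{a_3,\dots,a_r}T(x_{a_1},\dots,x_{a_r}).$$

Define $R$ by $f_H=E_r-b+R$. We estimate the three terms separately.

*The term $E_r$.* Let $p_k=\sum_vx_v^k$. On the hyperplane $p_1=1$, Newton's identities give

$$E_r=\frac1{r!}-\frac{p_2}{2(r-2)!}+\cdots.$$

Each omitted term is a constant multiple of either a single $p_k$ with $k\ge3$, or a product of two or more of $p_2,\dots,p_r$, with repetition allowed. Since $x\in\Omega$, for $k\ge2$ we have $p_k=O(1/m)$ and $|p_k'|\le k\sqrt{p_{2k-2}}=O(m^{-1/2})$. Also $p_2''=2$, while $p_k''=O(1/m)$ for $k\ge3$. Hence

$$E_r''=-\frac1{(r-2)!}+O(1/m).\tag{2}$$

*The term $b$.* Put $h(j)=(u_3*\dots*u_r)((r-2)j)$, where $*$ is convolution. Then

$$T(u_1,\dots,u_r)=\sum_{i,t}u_1(i)u_2(i+t)h(i+t^2).$$

The sum of $h$ is the product of the sums of $u_3,\dots,u_r$. Moreover $\|u*v\|\le\|u\|_1\|v\|\le\sqrt m\|u\|\|v\|$. If some $u_k$ has sum zero, Proposition 2 therefore gives

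$$|T(u_1,\dots,u_r)|\le Cm^{2/5}m^{(r-3)/2}\prod_k\|u_k\|.$$

Now $b''$ is a sum of $O(n^r)$ values of $T$, divided by $(r-2)!$. In each of them two arguments are rows of $w$, which have sum zero and norm at most $1$. The other $r-2$ arguments are rows of $x$, which have norm at most $\sqrt{K/m}$. Thus

$$b''=O(n^rm^{-1/10}).\tag{3}$$

*The term $R$.* The coefficient in $b$ of a squarefree monomial is the number of pairs $(s,t)$ witnessing that its vertex set is blocked. So the terms of $R$ come from tuples in $b$ with a repeated vertex, from sets with two or more witnesses, and from deleted spare sets. By $(*)$ and Lemma 1, the absolute values of the coefficients of $R$ sum to $O(Mn^rm^{r-2})$.

Since $R$ is translation invariant, the monomials containing any given variable contribute $O(Mn^rm^{r-3})$ to this sum. Every row of the symmetric matrix $\nabla^2R(x)$ therefore has absolute sum $O(Mn^rm^{r-3}(K/m)^{r-2})$. Hence

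$$R''=O(Mn^r/m).\tag{4}$$

By (2)–(4), $f_H''=-1/(r-2)!+O(Mn^rm^{-1/10})$, which is negative by (1). □

## 3 Local Optimality

Lemma 2 applies only in $\Omega$. The next lemma shows that this is enough.

**Lemma 3** *For $H$ as in Lemma 1, every nontrivial first order point of $\mathbf P(H)$ lies in $\Omega$.*

**Proof:** Let $x$ be such a point, let $x_u>0$, and obtain $\tilde x$ from $x$ by setting $x_u$ to zero. By (1OC) and part *3* of Lemma 1,

$$E_{r-1}(\tilde x)\ge\partial_uf_H(x)\ge\frac1{nm}\sum_v\partial_vf_H(x)\ge\Big(1-\frac Km\Big)E_{r-1}(x).$$

Since $E_{r-1}(x)=E_{r-1}(\tilde x)+x_uE_{r-2}(\tilde x)$, it follows that

$$x_uE_{r-2}(\tilde x)\le\frac KmE_{r-1}(x).$$

The same identity, together with $E_{r-1}(\tilde x)\le(1-x_u)E_{r-2}(\tilde x)$, gives $E_{r-1}(x)\le E_{r-2}(\tilde x)$. Finally, $E_{r-1}(x)>0$ because $x$ is nontrivial. Thus $x_u\le K/m$. □

We can now prove the main result.

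**Theorem 1** *Fix $r\ge3$. Let $g$ be a polynomial of degree at most $r$ in $n$ variables, with integer coefficients of absolute value at most $M$. In time polynomial in $n$ and $M$ one can construct a prime $m$, an $r$-graph $H$ on $\{1,\dots,n\}\times\mathbb Z_m$, and rationals $c_0$ and $c_1>0$ such that:*

1. *$f_H(\iota y)=c_0+c_1g(y)$ for all $y\in\Delta_n$.*
2. *$\iota$ maps the first order points of $g$ on $\Delta_n$ bijectively onto the nontrivial first order points of $\mathbf P(H)$. The same holds for second order points.*
3. *$\iota$ maps the local maxima of $g$ on $\Delta_n$ bijectively onto the local maxima of $\mathbf P(H)$. The same holds for strict local maxima and for global maxima.*

**Proof:** Multiplying terms by powers of $e^Ty$ turns $g$ into a form of degree $r$. This preserves its values on $\Delta_n$ and increases $M$ by at most a constant factor. Take the least prime satisfying (1) and apply Lemma 1. This gives *1*, and shows that all points of $\iota(\Delta_n)$ are nontrivial.

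*Proof of 2.* By translation invariance, $\nabla f_H(\iota y)$ is constant on every row, for all $y\in\mathbb R^n$. This fact and its derivative in $y$ give

$$w^T\nabla f_H(\iota y)=0,\qquad w^T\nabla^2f_H(\iota y)\,\iota u=0\qquad(w\in W,\ u\in\mathbb R^n).\tag{5}$$

Let $x\in\Omega$, put $y=\sigma x$, and suppose that $w=x-\iota y$ is nonzero. By (5) and Lemma 2, the function $t\mapsto f_H(\iota y+tw)$ has derivative zero at $0$ and negative second derivative on $[0,1]$. Its derivative at $1$ is therefore negative, so $x$ violates (1OC) with $x'=\iota y$. We also obtain

$$f_H(x)\le c_0+c_1g(\sigma x)\quad\text{for }x\in\Omega,\text{ with equality only if }x=\iota\sigma x.\tag{6}$$

By Lemma 3, every nontrivial first order point now has the form $\iota y$. For $y\in\Delta_n$ and $e^Td=0$, write $d=\iota\sigma d+w$ with $w\in W$. Then (5) gives

$$\nabla f_H(\iota y)^Td=c_1\nabla g(y)^T\sigma d,$$

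$$d^T\nabla^2f_H(\iota y)d=c_1(\sigma d)^T\nabla^2g(y)(\sigma d)+w^T\nabla^2f_H(\iota y)w.$$

The last term is nonpositive, and is zero when $d$ lies in the image of $\iota$. The maps $\sigma$ and $\iota$ carry the directions tested in (1OC) and (2OC) for one program to those tested for the other. Hence each condition holds at $\iota y$ exactly when it holds at $y$.

*Proof of 3.* Local maxima of $\mathbf P(H)$ are nontrivial first order points, so they have the form $\iota y$. Together with *1*, this settles global maxima. If $\iota y$ is a local maximum, or a strict one, then so is $y$, by *1*. The converse follows from (6), since $\Omega$ is a neighborhood of $\iota y$. □

For graphs, Proposition 1 severely restricts the optimal set. Hou, Li, Liu, Mubayi and Zhang [11] constructed hypergraphs whose optimal sets contain line segments, and used them to obtain Turán problems with infinitely many extremal constructions. Theorem 1, applied to $g=-\sum_jq_j^2$, also gives curved optimal sets.

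**Corollary 1** *Let $r\ge4$, and let $q_1,\dots,q_s$ be integer quadratic polynomials with a common zero in $\Delta_n$. Their set of common zeros in $\Delta_n$ is affinely equivalent to the set of global maxima of $\mathbf P(H)$ for some $r$-graph $H$.*

## 4 Recognition Complexity

### 4.1 Recognizing and Finding Local Maxima

We first apply Theorem 1 to a variant of the homogeneous quadratic program in [10, §5.1]. The half-integral threshold is a device of Ahmadi and Zhang [3], who used it to show that finding a local optimum of a general quadratic program is NP-hard.

**Theorem 2** *Fix $r\ge3$.*

1. *Deciding whether a given rational point is a local maximum of $\mathbf P(H)$ is coNP-hard. The same holds for strict local maxima.*
2. *Unless P = NP, no polynomial time algorithm finds, for every $r$-graph $H$, a point at $\ell_1$-distance less than $1$ from a local maximum of $\mathbf P(H)$.*

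**Proof:** Let $G$ be a graph with $n$ vertices and adjacency matrix $A$, and let $1\le k\le n$. Put $Q=(2k+1)A-(2k-1)J$ and $g(y_0,y)=y^TQy$ on $\Delta_{n+1}$. Let $\bar y=(1,0,\dots,0)$.

If $\omega(G)\le k$, the Motzkin-Straus theorem gives $y^TQy<0$ for all nonzero $y\ge0$. Scaling $y$ down increases $g$. So $\bar y$ is the only local maximum, and it is strict.

If $\omega(G)>k$, then $y^TQy>0$ for some $y\ge0$, so $\bar y$ is not a local maximum. Suppose that a local maximum has $0<y_0<1$. Scaling $y$ in both directions shows that its value is zero. Then $y/(1-y_0)$ is a local maximum of $\mathbf P(G)$ with value $(1-1/(k+\frac12))/2$, contrary to Proposition 1. Thus every local maximum has $y_0=0$, and is at $\ell_1$-distance $2$ from $\bar y$.

Apply Theorem 1. Testing $\iota\bar y$ decides whether $\omega(G)\le k$, which proves *1*. The map $\iota$ preserves $\ell_1$-distances. So a point as in *2* is at distance less than $1$ from $\iota\bar y$ exactly when $\omega(G)\le k$. □

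### 4.2 The Center of the Simplex

Unconstrained local maxima of cubic polynomials can be recognized in polynomial time [2]. For $r=3$, the same is therefore true of local maxima of $\mathbf P(H)$ with full support. This changes at $r=4$.

**Theorem 3** *Fix $r\ge4$.*

1. *Recognizing local maxima of $\mathbf P(H)$ among rational points is $\forall\mathbb R$-complete, even if the point is the center of the simplex. The same holds for strict local maxima.*
2. *Deciding whether $\lambda(H)\ge t$, for a given rational $t$, is $\exists\mathbb R$-complete.*

**Proof:** Membership is clear in *2*. The properties in *1* say that a universal sentence holds for all sufficiently small radii. This quantifier on the radius can be eliminated without leaving $\forall\mathbb R$ [7].

For hardness, we use the result of [1] that it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$ has a solution in $[1/2,2]^k$. We homogenize it in a standard way (compare [18]). Replace the equations by the forms

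$$\xi_0(\xi_i-\xi_0),\qquad\xi_0(\xi_i+\xi_j-\xi_l),\qquad\xi_i\xi_j-\xi_0^2,$$

and add the forms $(2\xi_i-\xi_0)(2\xi_0-\xi_i)-\xi_{k+i}^2$ for $1\le i\le k$. Let $h(\xi)$ be the sum of their squares. The added forms show that the only zero of $h$ with $\xi_0=0$ is the origin. So $h$ is positive definite if the system is unsolvable, and otherwise has a nonnegative zero $\xi^*$ with $\xi_0^*=1$. Theorem 1 with $g=-h$ proves *2*.

For *1*, consider the quartic

$$F(\xi,\zeta)=-h(\xi)-\zeta^2+2\zeta\xi_0^3=-h(\xi)-(\zeta-\xi_0^3)^2+\xi_0^6.$$

If the system is unsolvable, then $h(\xi)\ge c\|\xi\|^4$ for some $c>0$, and the origin is a strict local maximum of $F$. Otherwise $F(t\xi^*,t^3)=t^6$, and the origin is not a local maximum.

Substitute $y_1-y_n,\dots,y_{n-1}-y_n$ for the variables of $F$, where $n=2k+3$. The origin becomes the center of $\Delta_n$, which $\iota$ sends to the center of $\Delta_V$. All coefficients are polynomially bounded, so Theorem 1 completes the reduction. □

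### 4.3 The Barycenter of an Edge

The points produced by Theorem 1 have large support. The smallest possible support of a local maximum is a single edge, and the point must then be its barycenter. A separate construction shows that even this case is hard. It uses eigenvalues of sparse graphs to control a quadratic program near a fixed value, an idea from the work of Rödl and Sidorenko [16] on multigraphs.

**Theorem 4** *For fixed $r\ge3$, it is coNP-hard to decide whether the barycenter of a given edge of an $r$-graph $H$ is a local maximum of $\mathbf P(H)$.*

**Proof:** Adding one new vertex to every edge changes the objective to $t(1-t)^rf_H(x)$, with $t\in[0,1]$ and $x\in\Delta_V$. This preserves the answer, so we may take $r=3$.

We use two published results. First, for a graph $G$ partitioned into $k$ stable sets, it is NP-hard to distinguish $\omega(G)=k$ from $\omega(G)\le k/500$ [4, 8]. Second, in time polynomial in $k$ one can construct a triangle-free $6$-regular graph $B$ on $\nu\ge k$ vertices whose second largest eigenvalue is at most $2\sqrt5$ [13].

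*An auxiliary quadratic program.* Assign a part of $G$ to every vertex of $B$, using each part at most $2\nu/k$ times. Let $U$ be the set of pairs $(z,u)$, where $z$ is a vertex of $B$ and $u$ lies in its assigned part. Call $(z,u)$ and $(z',u')$ *compatible* if $z\ne z'$ and $u,u'$ are equal or adjacent. Call them *linked* if, in addition, $zz'$ is an edge of $B$. Let $A_c$ and $A_l$ be the adjacency matrices of these two relations. For $0\le a\le1$, put

$$\mu(a)=\min_{\beta\in\Delta_U}\beta^T\big(J-aA_l-(1-a)A_c\big)\beta>0.$$

The objective changes linearly when weight is moved between two incompatible elements. So some minimizer has pairwise compatible support. On such a support the objective is

$$a+(1-a)s-at,\qquad\text{where }s=\|\beta\|^2,\quad t=\beta^TA_l\beta.\tag{7}$$

If $\omega(G)=k$, some compatible set projects onto all of $B$. Its barycenter has $t=6s$, so $\mu(1/6)<1/6$.

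If $\omega(G)\le k/500$, every compatible set projects injectively onto at most $\nu/250$ vertices of $B$. Hence $s\ge250/\nu$, and

$$t\le2\sqrt5\,s+6/\nu\le9s/2.$$

Also $t\le1/2$, since $B$ is triangle-free. For $a\le2/11$, expression (7) is thus at least $a+(1-11a/2)s$. For $a\ge2/11$ it is at least $a/2+(1-a)/9$. Consequently, in this case,

$$\mu(1/6)>1/6\qquad\text{and}\qquad\mu(a)\ge\min(a,2/11).\tag{8}$$

*The hypergraph.* The vertices are $1,2,3$ and three further disjoint sets. The set $T_1$ is a single vertex. The set $T_2$ consists of six copies $U_1,\dots,U_6$ of $U$ and $27$ other vertices. The set $T_3$ is $\{v_1,\dots,v_6\}$. With $i$ read modulo $3$, the edges are:

- $\{1,2,3\}$;
- $\{u,i+1,i+2\}$ for $u\in T_i$;
- $\{u,v,i\}$ for $u\in T_i$ and $v\in T_{i+1}$;
- every pair in $T_3$, together with the vertex of $T_1$;
- $\{u,u',v_j\}$ for distinct $u,u'\in T_2$, unless $u,u'$ are unlinked elements of $U_j$ or incompatible elements of one of the other copies.

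Let $\bar x$ be the barycenter of $\{1,2,3\}$. For feasible $x$, let $Y_i$ be the weight of $T_i$ and put $X_i=x_i+Y_i$. Write the restrictions of $x$ to $T_2$ and $T_3$ as $Y_2\beta$ and $Y_3\gamma$, with $\beta,\gamma$ probability vectors. Let $\beta^j$ be the restriction of $\beta$ to $U_j$, and $\beta^0$ its restriction to the $27$ other vertices. Put

$$q=\|\beta^0\|^2+\sum_{j=1}^6(\beta^j)^T\big(J-\gamma_jA_l-(1-\gamma_j)A_c\big)\beta^j.$$

The last two kinds of edges contribute $Y_3^2Y_1(1-\|\gamma\|^2)/2$ and $Y_2^2Y_3(1-q)/2$. Expanding $X_1X_2X_3$ now gives

$$f_H(x)=X_1X_2X_3+\sum_iY_iY_{i+1}(X_i-X_{i+2})+2Y_1Y_2Y_3-S,\tag{9}$$

where

$$S=Y_1^2Y_2+\frac{1+q}2Y_2^2Y_3+\frac{1+\|\gamma\|^2}2Y_3^2Y_1.$$

Put $\Phi=(1+q)(1+\|\gamma\|^2)$. By the arithmetic-geometric mean inequality,

$$S\ge3(\Phi/4)^{1/3}Y_1Y_2Y_3,\tag{10}$$

with equality along some ray of positive vectors $Y$. The coefficient in (10) equals $2$ when $\Phi=32/27=(64/63)(7/6)$. For fixed $\gamma$, the Cauchy-Schwarz inequality gives

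$$\min_\beta q=\Big(27+\sum_j1/\mu(\gamma_j)\Big)^{-1}.\tag{11}$$

*The case $\omega(G)=k$.* Take $\gamma$ uniform. By (11), some $\beta$ has $q<1/63$, and hence $\Phi<32/27$. Take $X_i=1/3$ for all $i$, and let $Y$ tend to zero along the ray of equality in (10). Then $x$ tends to $\bar x$, while $f_H(x)>1/27$ by (9). So $\bar x$ is not a local maximum.

*The case $\omega(G)\le k/500$.* We claim that $\Phi>32/27$ for all $\beta,\gamma$. Put $\delta_j=\gamma_j-1/6$ and $D=\sum_j\delta_j^2$, so that $1+\|\gamma\|^2=7/6+D$. If $D\ge1/54$, the claim follows from $q>0$. If $D=0$, it follows from (8) and (11).

In the remaining case every $\gamma_j$ exceeds $0.03$. Since $1/\gamma_j=6-36\delta_j+36\delta_j^2/\gamma_j$, both $1/\gamma_j$ and $11/2$ are at most $6-36\delta_j+1200\delta_j^2$. By (8) and (11),

$$q\ge\frac1{63+1200D}\ge\frac1{63}-\frac D3.$$

Hence $\Phi\ge(64/63-D/3)(7/6+D)>32/27$, which proves the claim.

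By compactness and (10), there is $\eta>0$ with $2Y_1Y_2Y_3-S\le-\eta\sum_iY_i^2Y_{i+1}$. Near $\bar x$ we have $X_1X_2X_3\le1/27-c\|X-e/3\|^2$ for some $c>0$. The sum over $i$ in (9) is at most $c\|X-e/3\|^2+c'\sum_iY_i^2Y_{i+1}^2$ for a suitable $c'$. Therefore

$$f_H(x)\le\frac1{27}-\sum_iY_i^2Y_{i+1}(\eta-c'Y_{i+1})\le\frac1{27}$$

in a neighborhood of $\bar x$, and $\bar x$ is a local maximum. □

## 5 Optimal Values

The optimal values for graphs are rational. Baber and Talbot [5] exhibited $3$-graphs with irrational Lagrangians. Using Lagrangians of more general objects called patterns, Liu and Pikhurko [12] obtained Turán densities of arbitrarily large algebraic degree. Theorem 1 leads to a complete description of Lagrangians up to scaling and translation.

Call a real number $\theta$ *$r$-attainable* if $\lambda(H)=a+b\theta$ for some $r$-graph $H$ and some rationals $a$ and $b>0$.

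**Theorem 5**

1. *A real number is $3$-attainable if and only if it is algebraic and is the largest real root of its minimal polynomial.*
2. *For $r\ge4$, a real number is $r$-attainable if and only if it is algebraic.*

**Proof:**

*Necessity.* Lagrangians are algebraic by quantifier elimination. Let $r=3$ and $\lambda=\lambda(H)$. The property in *1* is preserved by increasing rational affine maps, so it suffices to prove it for $\lambda$.

Let $x$ be a global maximum with minimal support, and restrict $f_H$ to the affine hull of the corresponding face. The Hessian at $x$ is negative definite. Otherwise $f_H(x+tw)=\lambda+ct^3$ for some $w\ne0$. Maximality forces $c=0$, and moving along this line then gives a global maximum with smaller support. In particular, $x$ is a nondegenerate critical point, so its coordinates generate a number field $L$.

If $x'$ is another real critical point in this affine hull, then $f_H(x+t(x'-x))=\lambda-at^2+bt^3$ with $a>0$ and $3b=2a$. Thus $f_H(x')<\lambda$. Every real embedding $\tau$ of $L$ sends $x$ to a real critical point, so $\tau(\lambda)<\lambda$ unless $\tau$ is the identity.

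Among the complex embeddings of $L$ that fix $\lambda$, exactly one is therefore real, and the others occur in conjugate pairs. Hence $[L:\mathbb Q(\lambda)]$ is odd. Every real embedding of $\mathbb Q(\lambda)$ then extends to a real embedding of $L$. So every real conjugate of $\lambda$ is at most $\lambda$.

*Sufficiency.* Rational numbers are attained by a single edge. Let $\theta$ have conjugates $\theta_1=\theta,\theta_2,\dots,\theta_d$, with $d\ge2$, and define $j'$ by $\theta_{j'}=\overline{\theta_j}$. The points $P_j=(\theta_j,\theta_j^2,\dots,\theta_j^{d-1})$ are affinely independent in $\mathbb C^{d-1}$. Let $y_1,\dots,y_d$ be the associated barycentric coordinates. At real points, $y_{j'}=\overline{y_j}$.

Let $\mathcal A$ be the set of real polynomials $F$ of degree at most $r$ such that $F(P_j)=\theta_j$ and $\nabla F(P_j)=0$ for all $j$. These conditions say that certain univariate polynomials are divisible by the minimal polynomial of $\theta$. They amount to rational linear equations in the coefficients of $F$, so rational polynomials are dense in $\mathcal A$.

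It suffices to find $F\in\mathcal A$ with negative definite Hessian at $P_1$. Indeed, we can then take $F$ rational. On a small rational simplex around $P_1$ its maximum is $\theta$. An affine change of variables, followed by clearing denominators and applying Theorem 1, shows that $\theta$ is attainable.

The cubic $F_0=\sum_j\theta_j(3y_j^2-2y_j^3)$ lies in $\mathcal A$. Since $y_1=1-\sum_{j\ge2}y_j$, its quadratic part at $P_1$ is

$$3\sum_{j\ge2}(\theta_j-\theta)y_j^2-6\theta\sum_{2\le j<k}y_jy_k.$$

For $r\ge4$, take $F=F_0-Cy_1^2\sum_{j\ge2}y_jy_{j'}$ with $C$ large. The added term vanishes to second order at every $P_j$, and contributes $-C\sum_{j\ge2}|y_j|^2$ to the quadratic part at $P_1$. This proves *2*.

For $r=3$, take

$$F=F_0+y_1\Big(6\theta\sum_{2\le j<k}y_jy_k-C\sum_{j:\ j\ne j'}y_jy_{j'}\Big).$$

Each added monomial is a product of three distinct barycentric coordinates, so $F\in\mathcal A$. The quadratic part at $P_1$ becomes

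$$3\sum_{j\ge2}(\theta_j-\theta)y_j^2-C\sum_{j:\ j\ne j'}|y_j|^2.$$

If all other real conjugates are less than $\theta$, this is negative definite for large $C$. □

**Corollary 2** *Every number field contained in $\mathbb R$ equals $\mathbb Q(\lambda(H))$ for some $3$-graph $H$.*

**Proof:** Let $\eta$ generate the field. If $c$ is a rational slightly less than $\eta$, then $1/(\eta-c)$ generates the same field and exceeds its other real conjugates. □

## 6 Concluding Remarks

For graphs, restricting the coefficients to $0$ and $1$ produces the discrete local structure found in [10]. From degree three on, the same restriction allows the local maxima of an arbitrary integer polynomial of that degree. Several questions remain.

- For $r=3$, recognition of local maxima is coNP-hard and belongs to $\forall\mathbb R$. What is its exact complexity?
- For $r\ge4$, is recognition $\forall\mathbb R$-hard at the barycenter of an edge?
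- The construction in Theorem 1 is polynomial in $M$. Is there a version polynomial in $\log M$ if the correspondence is allowed to be nonlinear?
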